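# The Price of Reward Model Uncertainty in the Contextual Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a contextual bandit agent loses by not knowing the distribution of its rewards. We consider linear arm effects and i.i.d. contexts, with noise that is either symmetric or common to the arms. The noise is otherwise arbitrary: it may be multimodal, lack moments, and depend on the context. We prove that bandit learning and supervised regression are then equivalent up to logarithmic factors, simultaneously for all noise distributions. Any regression procedure can be turned into a bandit policy that inherits its accuracy under every noise distribution, without being told what that accuracy is. Conversely, any two-armed policy can be turned into a regression procedure. It follows that a prior mass bound for a Bayesian nonparametric noise model gives a finite-time frequentist regret bound, which we derive for Dirichlet and Pitman–Yor mixtures of Gaussian regressions. With $d$-dimensional features and noise drawn from a mixture of $k$ Gaussians, the resulting policy is within a factor $\tilde O(1+k/d)$ of an Oracle that knows the noise distribution exactly. For the number of suboptimal plays, this factor cannot be improved. Up to logarithms, the Oracle can therefore be matched precisely when $k$ is at most of order $d$.

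## 1 Introduction

A bandit agent must learn from its rewards while it collects them. How fast it can learn depends on the whole reward distribution. For example, if rewards come from a few narrow subpopulations, an agent that knows this can detect effects far smaller than the reward variance suggests. In practice the distribution is rarely known.

Urteaga and Wiggins [2022] proposed to learn it with Bayesian nonparametric (BNP) Gaussian mixtures inside Thompson sampling. Their work advances two ideas. The first is that convergence of a nonparametric posterior should imply small regret. The second, supported by simulations, is that a nonparametric agent can do as well as an Oracle that is given the reward model.

Neither idea is automatic. A posterior can converge quickly without certifying that it has done so, and a bandit agent needs such a certificate before it stops exploring. This is why adaptation that is free in supervised learning is often impossible in bandits [Marinov and Zimmert, 2021].

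We show that this obstruction disappears for two broad families of reward models. Our contributions are:

1. **An equivalence between bandits and regression.** Any regression procedure yields a policy with the same error profile under every noise distribution, up to logarithmic factors (Theorem 3.2). The converse holds as well (Theorem 3.3). Competing with the best of $J$ procedures costs only a factor logarithmic in $J$.

2. **Regret bounds from posterior convergence.** Every prior on the noise yields a finite-time frequentist regret bound in terms of its mass near the truth (Theorem 3.4). This covers Dirichlet and Pitman–Yor mixtures of regressions with an unknown number of components (Corollary 3.5).

3. **The price of not knowing a $k$-component mixture.** Relative to an Oracle that knows the noise distribution:

   (a) our policy loses at most a factor $\tilde O(1+k/d)$ (Theorem 4.1); and

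   (b) when $k\gg d$, every policy can lose a factor $\tilde\Omega(k/d)$ in suboptimal plays and $\tilde\Omega(\sqrt{k/d})$ in regret (Theorem 4.2).

Our policy is a randomized elimination rule, and we make no claim about the regret of Thompson sampling itself.

Section 2 gives the setting and earlier work. Section 3 presents the policy and its guarantees, Section 4 compares it with baselines and with the Oracle, and Section 5 concludes. Proofs are in the Appendix.

## 2 Background

### 2.1 Contextual bandits and reward model uncertainty

**Contextual bandits.** There are $K\ge2$ arms and $T\ge2$ rounds. A context $x=(z,\phi_1,\dots,\phi_K)$ consists of side information $z$ and features $\phi_a\in[-1,1]^d$. Contexts are i.i.d. from an unknown distribution $Q$. Playing arm $a$ gives the reward
$$\mu_a(x)+\varepsilon,\qquad \mu_a(x)=\langle\phi_a,\theta_a\rangle,\qquad \varepsilon\sim P_a(\cdot|z).$$
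The parameters $\theta_a\in[-r,r]^d$ and the noise kernels $P_a$ are unknown. The *range* $r\ge1$ is known.

**Reward models.** We assume one of two conditions, and the agent knows which.

- **(S) Symmetric noise.** Each $P_a(\cdot|z)$ is symmetric about zero. Different arms may have unrelated parameters and kernels.
- **(C) Common noise.** All arms share one parameter $\theta$ and one kernel $P$. The kernel is arbitrary, and may include a nonlinear function of $z$. Separate per-arm parameters in $\mathbb R^p$ are the special case $d=Kp$.

A *group* $g$ is a single arm under (S), and the set of all arms under (C). Its parameter and kernel are $\theta_g$ and $P_g$. Section 4.3 shows that some condition of this kind is necessary.

**Bandit policy and regret.** Let $a_t$ be the arm played in round $t$, and let $\Delta_t=\max_a\mu_a(x_t)-\mu_{a_t}(x_t)$. We study the regret and the expected number of $\delta$-suboptimal plays,
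$$R_T=\sum_{t\le T}\mathbb E\Delta_t,\qquad M_T(\delta)=\sum_{t\le T}\mathbb P(\Delta_t>\delta).$$
Whenever we state a bound on $R_T$, we assume $|\mu_a|\le1$. Then
$$\sup_\delta\,\delta M_T(\delta)\le R_T\le 8+\int_{8/T}^{2}M_T(\delta)\,d\delta. \tag{1}$$
We write $\ell=\log(2rdKT)$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors.

**Reductions to regression.** Foster and Rakhlin [2020] and Simchi-Levi and Xu [2022] reduce contextual bandits to square-loss regression. Foster et al. [2021] reduce general decision problems to density estimation. These reductions set their exploration from a known bound on the estimation error. Adapting to an unknown bound is impossible in general [Marinov and Zimmert, 2021], though possible under further assumptions [Krishnamurthy et al., 2021].

Urteaga and Wiggins [2022] state an asymptotic bound of order $K\sqrt T\log^\kappa T$ for Dirichlet process Thompson sampling, and leave Pitman–Yor priors open. We do not rely on this bound. Its proof needs the total variation distance between a point mass and a continuous posterior to vanish, whereas that distance equals one.

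**Adapting to the noise.** Existing policies adapt to unknown variances [Zhao et al., 2023, Jia et al., 2024, Wang et al., 2024], exploit observed variances [Zhao et al., 2026], or tolerate an arbitrary bounded baseline [Krishnamurthy et al., 2018]. Their guarantees depend on the size of the noise rather than its shape.

In estimation, adapting to the shape goes back to Stein [1956], Stone [1975] and Bickel [1982]. Conditions (S) and (C) correspond to the classical one-sample and two-sample problems. Finite-sample results are due to Baraud et al. [2017] and Compton and Valiant [2025].

### 2.2 Bayesian nonparametric mixture models

**Mixtures of Gaussian regressions.** For $z\in[-1,1]^p$, consider the kernels
$$P(\cdot|z)=\sum_{j=1}^k\pi_j\,\mathcal N\big(m_j+\langle z,\psi_j\rangle,\sigma_j^2\big),\qquad |m_j|,\|\psi_j\|_\infty\le B,\quad \sigma_j\in[1/B,B]. \tag{2}$$
The *size* of such a kernel is $s=k+p\cdot\#\{j:\psi_j\ne0\}$. An ordinary mixture of $k$ Gaussians has size $k$.

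**Dirichlet and Pitman–Yor priors.** Fix $\gamma>0$ and $0\le\nu<1$. The Pitman–Yor prior [Pitman and Yor, 1997] draws an infinite mixture of Gaussian regressions with weights
$$W_j=V_j\prod_{i<j}(1-V_i),\qquad V_j\sim\mathrm{Beta}(1-\nu,\gamma+j\nu)\ \text{independently}.$$
The case $\nu=0$ is the Dirichlet process. Components are i.i.d. from a base measure. In ours, $m$ is standard Cauchy and $\sigma$ is standard half-Cauchy. The slope $\psi$ is zero with probability $1/2$, and otherwise has i.i.d. standard Cauchy coordinates. The three are independent. This prior does not depend on $k$, $B$ or $T$.

**The Hellinger modulus.** Let $H^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$. Following Donoho and Liu [1991], we measure how visible a shift is by
$$h(\delta;P)=\inf_z\ \inf_{|t|\ge\delta}H^2\big(P(\cdot|z),P(\cdot-t|z)\big).$$
This function is nondecreasing in $\delta$, and
$$h(2\delta;P)\le4h(\delta;P),\qquad h(\delta;P)\ge\tfrac12\inf_z\sup_yP\big((y,y+\delta]\,\big|\,z\big)^2. \tag{3}$$
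The first inequality is the triangle inequality. The second follows from $\mathrm{TV}\le\sqrt2H$ by comparing distribution functions.

## 3 Bandits and regression under an unknown reward model

### 3.1 Rewards as regression samples

#### 3.1.1 The regression problem

A *design* is a triple $\xi=(z,u,v)$ with $u,v\in[-1,1]^d$. A regression sample is $(\xi,S,Y)$, where $\xi\sim\Lambda$, the sign $S=\pm1$ is fair and independent of $\xi$, and
$$Y=\langle u,\alpha\rangle+S\langle v,\beta\rangle+\varepsilon,\qquad \varepsilon\,|\,(\xi,S)\sim P(\cdot|z). \tag{4}$$
This is a randomized trial with treatment $S$. The problem has range $r$ if $\alpha,\beta\in[-r,r]^d$.

A *procedure* maps $n\ge0$ i.i.d. samples, possibly at random, to a function $\hat b(\xi)$ that estimates $\langle v,\beta\rangle$. Its *error profile* is
$$N(\delta;P)=\sup_{n\le2T,\ \Lambda,\ \alpha,\ \beta}\ (n+1)\,\mathbb P\big(|\hat b(\xi)-\langle v,\beta\rangle|>\delta\big),$$
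where $\xi\sim\Lambda$ is a fresh design. The profile is only a description of the procedure. The agent never needs to know it.

A bandit agent obtains regression samples by asking *questions*. To ask a question, it first draws a fair sign $S$.

- Under (S), a question is an arm $q=a$, with design $\xi_q(x)=(z,0,\phi_a)$. The agent plays $a$ and records $Y=S\times\text{reward}$.
- Under (C), a question is an ordered pair $q=(a,a')$, with design $\xi_q(x)=\big(z,\frac{\phi_a+\phi_{a'}}2,\frac{\phi_a-\phi_{a'}}2\big)$. The agent plays $a$ if $S=1$ and $a'$ otherwise, and records $Y=\text{reward}$.

In both cases $(\xi_q(x),S,Y)$ follows (4) with $\alpha=\beta=\theta_g$ and $P=P_g$, where $g$ is the group of the question. Under (S), this is because $S\varepsilon$ has the law of $\varepsilon$ whatever the value of $S$. The *answer* to the question is $b_q(x)=\langle v,\theta_g\rangle$. It equals $\mu_a(x)$ under (S), and $(\mu_a(x)-\mu_{a'}(x))/2$ under (C).

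#### 3.1.2 Symmetrizing a procedure

Take data of range $r$ and any procedure for range $3rd$. Draw a fair sign $\kappa$ and an independent vector $U$, uniform on $[-2rd,2rd]^d$. Run the procedure on the samples
$$\big(\xi_i,\ \kappa S_i,\ Y_i+S_i\langle v_i,U\rangle\big)$$
to obtain $\hat b$. Return the *symmetrized estimate* $\tilde b(\xi)=\kappa\hat b(\xi)-\langle v,U\rangle$.

**Lemma 3.1.** *The error profile of $\tilde b$ is at most that of the original procedure. For every kernel $P$, sample size, design distribution and fixed design $\xi$,*
$$\mathbb P\big(\tilde b(\xi)\ge\langle v,\beta\rangle\big)\ge\tfrac14,\qquad \mathbb P\big(\tilde b(\xi)\le\langle v,\beta\rangle\big)\ge\tfrac14 .$$

Independent estimates with this property surround the truth with high probability, whatever their accuracy. This way of forming confidence intervals is due to Hartigan [1969] and Kuchibhotla et al. [2021]. Lemma 3.1 uses a random translation, as in classical invariance arguments, to make it available for every procedure.

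### 3.2 Rate-free elimination

The policy keeps bounds $\underline b_q(x)$ and $\overline b_q(x)$ on each answer, with width $w_q(x)=(\overline b_q(x)-\underline b_q(x))_+$. Arm $a$ is *discarded* at $x$ if, for some $a'$,
$$\overline b_a(x)<\underline b_{a'}(x)\quad\text{under (S)},\qquad \overline b_{(a,a')}(x)<0\quad\text{under (C)}.$$
A question is *live* at $x$ if none of its arms is discarded. Given $J$ procedures, set
$$\rho=\log_2(4K^2),\quad F=\lceil\rho\log_2(rdT)\rceil,\quad L=8\lceil4\log(2K^2JT^2)\rceil,\quad \tau_m=\Big\lceil\big(1+\tfrac1{2F}\big)^m\Big\rceil.$$

**Algorithm 1** Rate-free elimination

1. **Input:** $J$ regression procedures for dimension $d$ and range $3rd$.
2. Initialize $\underline b_q\equiv-rd$ and $\overline b_q\equiv rd$.
3. For epochs $m=1,2,\dots$, stopping after $T$ rounds:
   1. Give each group $L$ empty folds.
   2. In each of $\tau_m$ rounds, observe $x$ and ask a live question $q$ with probability proportional to $w_q(x)^\rho$. Store the sample in a uniformly random fold of the group of $q$.
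   3. For each group, fold and procedure, compute a symmetrized estimate with fresh randomness.
   4. For each question $q$ and each procedure, consider the $L$ values $\tilde b(\xi_q(x))$. Replace $\overline b_q(x)$ by its minimum with their $(L/8)$-th largest value. Replace $\underline b_q(x)$ by its maximum with their $(L/8)$-th smallest value.

If no live question has positive width, the policy asks the first live question, or the first question if none is live. The bounds are stored implicitly and evaluated only at observed contexts. Each procedure is run polylogarithmically many times per group.

Elimination with separated samples goes back to Auer [2002]. Retraining on the cases left unresolved is the idea behind boosting [Schapire, 1990].

#### 3.2.1 Analysis of rate-free elimination

**Theorem 3.2 (regression to bandits).** *Let $N_1,\dots,N_J$ be the error profiles of the input procedures. In every bandit satisfying (S) or (C), and for all $\delta\ge1/T$, Algorithm 1 satisfies*
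$$M_T(8\delta)\le C\ell^3(\ell+\log J)\Big(1+\sum_g\min_{j\le J}N_j(\delta;P_g)\Big).$$

The best procedure may vary with the arm, the noise and the scale $\delta$. The other procedures may be misspecified, or may be Markov chain samplers that have not mixed. They affect the bound only through $\log J$.

**Theorem 3.3 (bandits to regression).** *Take any policy for two-armed bandits satisfying (C), with dimension $2d+1$, range $3rd$ and horizon $T$. Let $\overline M(\delta;P)$ be the supremum of its $M_T(\delta)$ over $Q$ and $\theta$. There is a regression procedure for dimension $d$ and range $r$ such that, for all kernels $P$ and all $\delta\ge1/T$,*
$$N(36\delta;P)\le C\ell^4\big(d+\overline M(\delta;P)\big).$$

Neither construction depends on $P$. Together they show that, for any class of noise kernels, bandits and regression allow the same trade-offs between its members, up to the stated changes of parameters and the additive $d$.

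#### 3.2.2 From posterior convergence to regret

Let $\Pi$ be any prior on noise kernels with densities. Give $(\alpha,\beta)$ an independent uniform prior on $[-3rd,3rd]^{2d}$. The *Bayesian procedure* draws $i$ uniformly from $\{0,\dots,n\}$ and computes the posterior from the first $i$ samples. Let $\hat p_\pm$ be the posterior predictive densities of $Y$ at design $\xi$ and sign $\pm1$. The procedure returns the shift that best aligns them:
$$\hat b(\xi)\in\arg\min_{|b|\le3rd^2}H\big(\hat p_+(\cdot+b),\ \hat p_-(\cdot-b)\big). \tag{5}$$

Let $\mathcal K_\zeta(P)$ be the set of kernels $P'$ with $\mathrm{KL}(P(\cdot|z)\,\|\,P'(\cdot-t|z))\le1/T$ for all $z$ and all $|t|\le\zeta$. Define
$$\mathcal C(P)=\inf_{0<\zeta\le1}\Big\{3+2d\log\frac{12rd^2}{\zeta}+\log\frac1{\Pi(\mathcal K_\zeta(P))}\Big\}.$$

**Theorem 3.4.** *The Bayesian procedure has $N(\delta;P)\le8\,\mathcal C(P)/h(\delta;P)$. With this procedure, under (S) or (C), Algorithm 1 satisfies*
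$$M_T(\delta)\le C\ell^4\sum_g\frac{\mathcal C(P_g)}{h(\delta;P_g)}\qquad\text{for all }\delta\ge8/T.$$

**Corollary 3.5.** *Use the Dirichlet or Pitman–Yor prior of Section 2.2. If each $P_g$ has the form (2) with size $s_g$, then for all $\delta\ge8/T$,*
$$M_T(\delta)\le C_{\gamma,\nu}\,\ell^4\sum_g\frac{(d+s_g)\log(2rds_gBT)}{h(\delta;P_g)}.$$

The policy knows neither the sizes $s_g$, nor $B$, nor the moduli.

## 4 Evaluation

Our evaluation is analytical.

### 4.1 Comparison to baselines

**Square-root regret.** Suppose each $P_g(\cdot|z)$ gives mass at least $3/4$ to $[-2,2]$. Then (3) gives $h(\delta;P_g)\ge c\delta^2$ for $\delta\le1$. Under (S), with sizes at most $s$, Corollary 3.5 and (1) give $R_T=\tilde O(\sqrt{(d+s)KT})$ for both priors.

**Multimodal rewards.** For any component $j$ of (2), inequality (3) gives $h(\delta;P)\ge c\pi_j^2\min(1,\delta^2/\sigma_j^2)$. Under (C), therefore,
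$$R_T=\tilde O\Big(\min_j\Big\{\frac{\sigma_j}{\pi_j}\sqrt{(d+s)T}+\frac{d+s}{\pi_j^2}\Big\}\Big).$$
One narrow subpopulation suffices for small regret. For the noise $\frac12\mathcal N(-1,\sigma^2)+\frac12\mathcal N(1,\sigma^2)$ with $\sigma=T^{-1/4}$, the bound is $\tilde O(\sqrt d\,T^{1/4}+d)$. Variance-based guarantees are of order at least $\sqrt{dT}$ here.

**Unknown nonlinear baselines.** Under (C), let $P(\cdot|z)=\mathcal N(f(z),\sigma^2)$ with $\sigma\in[1/B,B]$. Suppose $f$ belongs to a countable class with prior weights $\Pi(f)$, and give $\sigma$ a half-Cauchy prior. Theorem 3.4 and the Gaussian calculation in Appendix C give
$$R_T=\tilde O\big(\sigma\sqrt{A_fT}+A_f\big),\qquad A_f=d+\log(1/\Pi(f)),$$
for all $f$ at once. The analogous adaptation over classes of policies is impossible [Marinov and Zimmert, 2021].

### 4.2 Comparison to the Oracle

In this subsection $r=1$, the noise does not depend on $z$, and $P_g([-2,2])\ge3/4$. The Oracle knows each $P_g$ exactly. Its minimax regret over $Q$ and the parameters is $R_T^*$.

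**Theorem 4.1.** *Fix noise distributions as above, satisfying (S) or (C). For every Oracle policy and every $\delta\in(0,1/4]$, there is a bandit with these noise distributions and $|\mu_a|\le1$ in which*
$$M_T(\delta)\ge c\min\Big\{T,\ \sum_g\frac d{h(\delta;P_g)}\Big\}.$$
*If each $P_g$ is a mixture of at most $k$ Gaussians as in (2), the policy of Corollary 3.5 consequently satisfies*
$$R_T\le\tilde O(1+k/d)\,R_T^*.$$

The dependence on $k$ is unavoidable.

**Theorem 4.2.** *Let $k\ge1$ and $T\ge\max(Ck^3,d)$, and put $\delta_T=\frac14\sqrt{d/T}$. For every policy, there is a bandit satisfying both (S) and (C), whose noise $P$ is a mixture of $2k+1$ Gaussians with $B\le CT$, in which*
$$M_T(\delta_T)\ge cT,\qquad M_T(\delta_T)\ge\frac{ck}{h(\delta_T;P)},\qquad R_T\ge c\sqrt{dT}.$$
*An Oracle that knows $P$ achieves $M_T(\delta_T)=\tilde O(dT/k)$ and $R_T=\tilde O(d\sqrt{T/k})$ in every bandit satisfying (C) with this noise.*

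### 4.3 Evaluation summary and discussion

Under (C), both terms of the bound $(d+k)/h$ are necessary. The same holds under (S) with a bounded number of arms. The worst-case price of reward model uncertainty, counted in suboptimal plays, is thus $1+k/d$ up to logarithmic factors. For regret we locate the price only between $1+\sqrt{k/d}$ and $1+k/d$, which gives the same threshold $k\approx d$.

Without any identifying condition, density convergence does not control regret. Let arm 1 have rewards $\mathcal N(0,1)$. Let arm 2 have either
$$\mathcal N(-\tfrac12,1)\qquad\text{or}\qquad\big(1-\tfrac1{2T}\big)\mathcal N(-\tfrac12,1)+\tfrac1{2T}\mathcal N(2T-\tfrac12,1).$$
The two means are $-1/2$ and $1/2$, yet the two laws of the history are within $1/2$ in total variation. Every policy therefore has regret at least $T/8$ in one case, although both densities have at most two components.

## 5 Conclusion

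With symmetric or common noise, not knowing the reward distribution costs a linear contextual bandit agent what it costs a statistician analyzing a randomized trial, up to logarithmic factors. Adaptive regression results, Bayesian or otherwise, therefore carry over to bandits. For Gaussian mixtures, this determines when a nonparametric agent can match an Oracle.

We have not optimized the logarithmic factors or addressed the cost of exact posterior computation. Adversarial contexts, and the exact price in regret when $k\gg d$, are left open.

## A From regression to bandits

### Proof of Lemma 3.1

Let $V=\kappa(\beta+U)\in[-3rd,3rd]^d$. The transformed response is
$$Y_i+S_i\langle v_i,U\rangle=\langle u_i,\alpha\rangle+(\kappa S_i)\langle v_i,V\rangle+\varepsilon_i.$$
Given $(\kappa,U)$, the transformed data thus follow (4) with parameters $(\alpha,V)$. Put $e=\hat b(\xi)-\langle v,V\rangle$. Then $\tilde b(\xi)-\langle v,\beta\rangle=\kappa e$, which proves the claim about profiles.

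The conditional law of $e$ depends on $(\kappa,U)$ only through $V$. Write $A(V)=\mathbb P(e\ge0|V)$. Given $\kappa=\pm1$, the vector $V$ is uniform on a cube of side $4rd$ centered at $\pm\beta$. These two laws are within $\sum_i2|\beta_i|/(4rd)\le1/2$ in total variation. Hence
$$\mathbb P(\kappa e\ge0)\ge\tfrac12\big(\mathbb E[A(V)|\kappa=1]+1-\mathbb E[A(V)|\kappa=-1]\big)\ge\tfrac14.$$
The same argument applies to $-e$. ∎

### Proof of Theorem 3.2

Fix $\delta\ge1/T$. Let $j_g$ minimize $N_j(\delta;P_g)$, and put $N=\sum_gN_{j_g}(\delta;P_g)$. The number of epochs $\bar m$ satisfies $\bar m\le\min(T,1+3F\log T)$. For the analysis, let the last epoch run to completion. Every epoch has length at most $2T$.

Given the past, the rule $\pi_m(q|x)$ for choosing questions is fixed throughout epoch $m$. Condition also on the group and fold of each round. The folds of group $g$ are then independent i.i.d. samples from (4). Their design distribution $\Lambda_g$ is the law of $\xi_q(x)$ given that $q$ belongs to $g$.

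**Step 1: the bounds are valid.** Fix $x$, a question, a procedure and an epoch. By Lemma 3.1 and Hoeffding's inequality, fewer than $L/8$ estimates are at least $b_q(x)$ with probability at most $e^{-L/32}$. The same holds on the other side.

The context $x_t$ is independent of the bounds in force at round $t$. So all these bounds are valid at $x_t$, except with probability $2K^2JTe^{-L/32}\le1/T$.

**Step 2: widths control gaps.** Suppose the bounds are valid at $x$, and let $W(x)$ be the largest width of a live question. An optimal arm $a^*$ is not discarded. Hence a live question is asked, and the played arm $a$ is not discarded either. Under (S),
$$\mu_{a^*}-\mu_a\le\overline b_{a^*}-\underline b_a=w_{a^*}+w_a+(\underline b_{a^*}-\overline b_a)\le2W.$$
Under (C), the question $q=(a,a^*)$ is live and $\overline b_q\ge0$, so
$$\mu_{a^*}-\mu_a=-2b_q\le2(\overline b_q-\underline b_q)\le2W.$$

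**Step 3: a potential.** With the bounds in force during epoch $m$, define
$$Z_m(x)=\sum_{q\text{ live}}\Big(\frac{w_q(x)}{2\delta}\Big)^\rho,\qquad \Phi_m(x)=\Big\lceil\log_2\frac{Z_m(x)}{4K^2}\Big\rceil_+,$$
with $\Phi_m=0$ if $Z_m=0$. Widths and live sets only shrink, whether or not the bounds are valid. So both quantities are nonincreasing in $m$. Since $Z_m\le K^2(rdT)^\rho$, we have $\Phi_m\le F$.

Call $x$ *open* if $Z_m(x)>4K^2$, or equivalently $\Phi_m(x)\ge1$. If $x$ is not open, then $W(x)\le4\delta$, because $4K^2=2^\rho$. For a fresh $x\sim Q$, put
$$o_m=\mathbb P(x\text{ is open}),\qquad f_m=\mathbb E\Phi_m(x)\le Fo_m.$$
Steps 1 and 2 give
$$M_T(8\delta)\le1+\sum_{m\le\bar m}\tau_mo_m. \tag{6}$$

**Step 4: most questions get resolved.** Call $(x,q)$ *missed* if $w_q(x)>2\delta$ after epoch $m$. In that case at least $L/8$ of the estimates from procedure $j_g$ err by more than $\delta$ at $\xi_q(x)$.

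Condition on the past. Draw a fresh $x\sim Q$ and $q\sim\pi_m(\cdot|x)$, and let $p_g$ be the probability that $q$ belongs to $g$. Each fold of $g$ has size $n_g\sim\mathrm{Bin}(\tau_m,p_g/L)$, and $p_g\,\mathbb E[1/(n_g+1)]\le L/\tau_m$. Markov's inequality and Lemma 3.1 give
$$\mathbb P\big((x,q)\text{ is missed}\big)\le\sum_g8p_g\,\mathbb E\frac{N_{j_g}(\delta;P_g)}{n_g+1}\le\frac{8LN}{\tau_m}. \tag{7}$$

**Step 5: the potential falls.** Let $\lambda(x)$ be the total $\pi_m(\cdot|x)$-probability of the missed questions. If $x$ is open, then $\pi_m(q|x)$ is the share of $q$ in $Z_m(x)$. A question that is not missed contributes at most $1$ to $Z_{m+1}(x)$. Therefore
$$Z_{m+1}(x)\le K^2+\lambda(x)Z_m(x).$$
If $x$ is open and $\lambda(x)\le1/4$, then $Z_{m+1}\le Z_m/2$, so $\Phi_{m+1}\le\Phi_m-1$. By (7) and Markov's inequality,
$$o_m\le f_m-f_{m+1}+32LN/\tau_m.$$

Let $t_m=(1+\frac1{2F})^m$, so that $t_m\le\tau_m\le2t_m$. Multiply by $t_m$ and sum by parts:
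$$\sum_{m\le\bar m}t_mo_m\le f_1+\sum_{m\le\bar m}(t_m-t_{m-1})f_m+32LN\bar m\le F+\frac12\sum_{m\le\bar m}t_mo_m+32LN\bar m.$$
With (6), this gives $M_T(8\delta)\le1+4F+128LN\bar m$. Finally, $F=O(\ell^2)$, $\bar m=O(\ell^3)$ and $L=O(\ell+\log J)$. ∎

## B From bandits to regression

### Proof of Theorem 3.3

Given $n\le2T$ samples, let $I=\lceil\log_2(2rdT)\rceil$. Form $2I$ disjoint blocks of size $n_0=\lfloor n/(2I)\rfloor<T$. First fix a scale $\delta\in[1/T,rd]$, and write $\overline M=\overline M(\delta;P)$.

**Step 1: the policy makes comparisons.** Fix $\beta_0\in[-r,r]^d$ and a threshold $|\lambda|\le3rd$. Consider the two-armed bandit with features $\phi_\pm=(u,\pm v,\pm1)$ and parameter $(\alpha,\beta-\beta_0,-\lambda)$. In a regression sample, $Y-S(\langle v,\beta_0\rangle+\lambda)$ is a reward of arm $S$ in this bandit.

We simulate the policy by the replay method of Li et al. [2011]. Show it the next design. If it chooses arm $S$, give it the reward. Otherwise erase the round from its history. The accepted rounds form a correctly distributed bandit trajectory, and the acceptance indicators are fair coins independent of that trajectory.

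Process a uniformly random number $i\in\{0,\dots,n_0\}$ of samples from one block. Let $s_\lambda(\xi)\in\{\pm1\}$ be the arm the policy would choose next, with its random seed fixed. Each simulated time is visited for at most two values of $i$ in expectation. Hence, for a fresh $\xi$,
$$\mathbb P\Big(s_\lambda(\xi)\big(\langle v,\beta-\beta_0\rangle-\lambda\big)<-\delta\Big)\le\frac{2\overline M}{n_0+1}. \tag{8}$$

**Step 2: comparisons halve the error.** Use the $O(\ell)$ thresholds
$$\mathcal G=\big(\{0\}\cup\{\pm\delta(3/2)^j:j\ge0\}\big)\cap[-3rd,3rd].$$
The largest exceeds $2rd$. Say that $\xi$ *contradicts* $\beta'$ if $s_\lambda(\xi)(\langle v,\beta'-\beta_0\rangle-\lambda)<-\delta$ for some $\lambda\in\mathcal G$. Let $\beta_1\in[-r,r]^d$ be contradicted by the fewest designs in a second block.

Given the first block, $\xi$ contradicts $\beta'$ exactly when $\langle v,\beta'\rangle$ lies below one fixed function of $\xi$ or above another. These sets form a class of VC dimension $O(d)$.

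We use the following standard consequence of the relative deviation inequalities [Boucheron et al., 2005, Section 5.1]. In a class of VC dimension at most $D\ge1$, a set $\hat A$ of least empirical measure on $n_0$ i.i.d. points satisfies
$$\mathbb E\Lambda(\hat A)\le2\inf_A\Lambda(A)+\frac{CD\log(n_0+2)}{n_0+1}.$$
Together with (8), this shows that a fresh $\xi$ contradicts $\beta$ or $\beta_1$ with probability at most $C\ell(d+\overline M)/(n_0+1)$.

Suppose it contradicts neither. Put $e=\langle v,\beta-\beta_0\rangle$ and $e'=\langle v,\beta_1-\beta_0\rangle$, both in $[-2rd,2rd]$. Assume $e'\ge e$, the other case being symmetric. No threshold lies in $(e+\delta,e'-\delta)$, since either value of $s_\lambda$ would give a contradiction.

If $y=e+\delta$ is below the largest threshold, then some threshold lies in $(y,\ y+|y|/2+\delta]$. Otherwise $e'-e\le\delta$. In both cases $e'-e\le|e|/2+4\delta$, that is,
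$$|\langle v,\beta-\beta_1\rangle|\le\tfrac12|\langle v,\beta-\beta_0\rangle|+4\delta.$$

**Step 3: iteration.** Start from $\beta_0=0$ and repeat Steps 1 and 2 on fresh blocks, $I$ times in all. Call the result $\hat\beta_\delta$. Since $2^{-I}rd\le\delta$ and $n+1\le2I(n_0+1)$, a union bound gives
$$\mathbb P\big(|\langle v,\hat\beta_\delta-\beta\rangle|>9\delta\big)\le\frac{C\ell^3\big(d+\overline M(\delta;P)\big)}{n+1}.$$

**Step 4: all scales at once.** Compute $\hat\beta_{\delta_i}$ for every $\delta_i=2^i/T\le rd$ with $i\ge0$. At a design $\xi$, start from $[-rd,rd]$. Intersect it successively with the intervals $\langle v,\hat\beta_{\delta_i}\rangle\pm9\delta_i$, from the largest scale down, stopping before the intersection would become empty. Return the midpoint.

For $\delta>rd/2$, the error is at most $2rd\le36\delta$. For smaller $\delta\ge1/T$, choose $\delta_i\in[\delta,2\delta)$. If all intervals of index at least $i$ contain $\langle v,\beta\rangle$, the error is at most $18\delta_i\le36\delta$. Since $\overline M$ is nonincreasing, a union bound over the $O(\ell)$ scales completes the proof. ∎

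## C Regret bounds for Bayesian nonparametric models

### Proof of Theorem 3.4

**Predictive convergence.** We use the argument of Barron [1987]. Fix $\zeta$. Let $\mathcal B$ be the set of $(\alpha',\beta',P')$ such that $P'\in\mathcal K_\zeta(P)$ and every coordinate of $(\alpha',\beta')$ is within $\zeta/(2d)$ of the truth. Its prior mass is at least
$$\big(\zeta/(12rd^2)\big)^{2d}\,\Pi(\mathcal K_\zeta(P)).$$
On $\mathcal B$, the linear part of (4) is displaced by at most $\zeta$. So the conditional law of $Y$ is within KL divergence $1/T$ of the true law $p^*$.

Let $\hat p_i$ be the posterior predictive after $i$ samples. By the chain rule, $\sum_{i=0}^n\mathbb E\,\mathrm{KL}(p^*\|\hat p_i)$ is the expected log ratio of the true likelihood of $n+1$ responses to their marginal likelihood. Restrict the marginal likelihood to $\mathcal B$ and apply Jensen's inequality. As $n+1\le3T$, optimizing over $\zeta$ gives
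$$\sum_{i=0}^n\mathbb E\,\mathrm{KL}(p^*\|\hat p_i)\le\mathcal C(P). \tag{9}$$

**Alignment.** Fix $\xi$, and put $b^*=\langle v,\beta\rangle$ and $e_\pm=H(\hat p_\pm,p^*_\pm)$. Let $D(b)$ be the criterion in (5), and let $D^*(b)$ be the same criterion with the true densities. Then $|D-D^*|\le e_++e_-$. Moreover, $D^*(b)$ is the Hellinger distance between $P(\cdot|z)$ and its shift by $2(b-b^*)$, so $D^*(b^*)=0$. It follows that $D^*(\hat b)\le2(e_++e_-)$, and
$$h(\delta;P)\,\mathbf 1\{|\hat b-b^*|>\delta\}\le8(e_+^2+e_-^2).$$
Take expectations, using $2H^2\le\mathrm{KL}$, the fairness of $S$, the uniform choice of $i$, and (9). This gives $N(\delta;P)\le8\,\mathcal C(P)/h(\delta;P)$.

For the bandit bound, apply Theorem 3.2 at scale $\delta/8$. By (3), $h(\delta/8;P)\ge h(\delta;P)/64$. ∎

### Proof of Corollary 3.5

This is a prior mass calculation in the manner of Ghosal and van der Vaart [2001]. Let $P$ have the form (2) and size $s$. Put $\zeta=1/(8BT)$ and $\eta=1/(4T)$. Consider the event that, for all $j\le k$, the $j$-th component of the prior draw $P'$ satisfies
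$$W_j-(1-\eta)\pi_j\in\Big[0,\frac\eta{2k}\Big],\quad |m'_j-m_j|\le\zeta,\quad \sigma'_j-\sigma_j\in[0,\zeta],\quad \|\psi'_j-\psi_j\|_\infty\le\frac\zeta p.$$

After a shift by $|t|\le\zeta$, corresponding components have means within $3\zeta$ of each other. Their KL divergence is then at most $\zeta B+\frac92\zeta^2B^2\le1/(4T)$. Dropping the remaining components of $P'$ and using convexity of the divergence,
$$\mathrm{KL}\big(P(\cdot|z)\,\|\,P'(\cdot-t|z)\big)\le-\log(1-\eta)+\frac1{4T}\le\frac1T.$$
So the event is contained in $\mathcal K_\zeta(P)$.

Each condition on an intercept or scale has probability at least $c\zeta/B^2$. A slope condition has probability at least $1/2$ if $\psi_j=0$, and at least $\frac12(c\zeta/(pB^2))^p$ otherwise.

For $j\le k$, the density of $V_j$ is at least $c_{\gamma,\nu}(1-V_j)^{\gamma+k\nu}$. The map from $(V_j)_{j\le k}$ to $(W_j)_{j\le k}$ has Jacobian at most one. On our event, $\prod_{j\le k}(1-V_j)=1-\sum_{j\le k}W_j\ge\eta/2$. The weight conditions therefore have probability at least
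$$c_{\gamma,\nu}^k\,(\eta/2)^{\gamma+k\nu}\,(\eta/2k)^k.$$
Multiplying these bounds gives $\mathcal C(P)\le C_{\gamma,\nu}(d+s)\log(2rdsBT)$. Theorem 3.4 completes the proof. ∎

## D Lower bounds

### Proof of Theorem 4.1

**Choice of shifts.** For each arm there is $t_a\in[4\delta,1]$ with
$$H_a^2:=H^2\big(P_a,P_a(\cdot-t_a)\big)\le Ch(\delta;P_a).$$
Indeed, by (3), some $t\ge4\delta$ has squared distance at most $32h(\delta;P_a)$. If $t\le1$, take $t_a=t$. If $t>1$, a shift by $5t$ moves $P_a$ by at least $1/2$ in total variation. The triangle inequality then gives $32h(\delta;P_a)\ge1/200$, so $t_a=1$ works.

**The instances.** Under (S), let $\mathcal A$ contain all arms except one with the largest $h(\delta;P_a)$. Under (C), let $\mathcal A$ contain a single arm. For $a\in\mathcal A$, put $n_a=1+\lfloor1/(32H_a^2)\rfloor$. Then
$$n:=\sum_{a\in\mathcal A}n_a\ge c\sum_g1/h(\delta;P_g).$$

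A context is a uniform index $i\in\{1,\dots,d\}$. Arms in $\mathcal A$ have the $i$-th basis vector as their feature, and the other arms have feature zero. Independently for each $i$, let $A_i=0$ with probability $1/2$, and $A_i=a$ with probability $n_a/(2n)$. For $a\in\mathcal A$, set
$$\theta_{a,i}=-2\delta+t_a\mathbf 1\{A_i=a\}.$$
Under (C), this vector is the common parameter. All nonzero gaps exceed $\delta$.

**One context.** Condition on the context sequence, and let index $i$ occur $T_i$ times. Rewards at other indices are independent of $A_i$, so they act as internal randomness of the policy.

Let $E_a$ be the event that arm $a$ is played fewer than $\min(n_a,T_i/2)$ times at index $i$. It depends on that arm's rewards only through the first $n_a-1$. Hence
$$\mathbb P(E_a|A_i=a)\ge\mathbb P(E_a|A_i=0)-\sqrt{2(n_a-1)H_a^2}\ge\mathbb P(E_a|A_i=0)-\tfrac14.$$

Put $\lambda=\sum_a(n_a/n)\,\mathbb P(E_a|A_i=0)$. If $\lambda\ge1/2$, the cases $A_i\ne0$ contribute at least $\frac12\cdot\frac{T_i}2\cdot\frac14$ suboptimal plays in expectation. If $\lambda<1/2$, the case $A_i=0$ contributes at least
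$$\frac12\sum_a\min(n_a,T_i/2)\,\mathbb P(E_a^c|A_i=0)\ge\frac14\min(n,T_i/2).$$
In either case, index $i$ contributes at least $\min(n,T_i)/16$.

**All contexts.** We have $\mathbb E\min(n,T_i)\ge c\min(n,T/d)$. This follows from $\mathbb P(T_i\ge\lfloor T/d\rfloor)\ge1/2$ when $T\ge d$, and from $\mathbb P(T_i\ge1)\ge T/(2d)$ otherwise. Summing over $i$ proves the lower bound on average, and hence for some instance.

By (1), $R_T^*\ge c\delta\min\{T,\sum_gd/h(\delta;P_g)\}$ for all $\delta\le1/4$. In particular $R_T^*\ge c$. By Corollary 3.5 and the monotonicity of $h$, our policy has $M_T(\delta)\le\tilde O(1+k/d)\,R_T^*/\delta$ on $[8/T,2]$. Integrating as in (1) proves the second claim. ∎

### Proof of Theorem 4.2

We hide narrow components in a Gaussian background. Compton and Valiant [2025] similarly hide fine structure, using step densities, in a lower bound for location estimation.

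**Construction.** Let $c_0\le1/10$ be a small constant, and put $\eta=c_0k/T$ and $\sigma=c_0/(100T)$. Draw independent $y_j$ uniformly from $[(j-\frac12)/k,\ j/k]$ for $j\le k$. The $2k$ centers $\pm y_j$ lie in $[-1,1]$ and are at least $1/(2k)$ apart. With $f_0$ the standard normal density, define
$$f_y=(1-\eta)f_0+\eta g_y,\qquad g_y=\frac1{2k}\sum_{j\le k}\big(\mathcal N(y_j,\sigma^2)+\mathcal N(-y_j,\sigma^2)\big).$$
This is a symmetric mixture of $2k+1$ Gaussians, with mass at least $3/4$ on $[-2,2]$.

**The narrow components cannot be detected.** Let $\chi^2$ be the chi-square divergence of $\mathbb E_yf_y^{\otimes T}$ from $f_0^{\otimes T}$. With $y'$ an independent copy of $y$ and $\Gamma=\int g_yg_{y'}/f_0$,
$$1+\chi^2=\mathbb E\big(1-\eta^2+\eta^2\Gamma\big)^T\le\mathbb E\exp(T\eta^2\Gamma).$$
For $|a|,|b|\le1$, multiplying Gaussian densities gives
$$\int\frac{\mathcal N(u;a,\sigma^2)\,\mathcal N(u;b,\sigma^2)}{f_0(u)}\,du\le C\,\mathcal N(a-b;0,2\sigma^2).$$
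Let $\Psi(a)=\sum_b\mathcal N(a-b;0,2\sigma^2)$, where $b$ runs over the centers of $y'$. Then $T\eta^2\Gamma\le\sum_jX_j$, with $X_j=CT\eta^2k^{-2}\Psi(y_j)$.

Given $y'$, the $X_j$ are independent. Since the centers are separated, $\Psi\le C/\sigma$. So $X_j\le Cc_0\le1$ for small $c_0$. Also,
$$\sum_j\mathbb E[\Psi(y_j)|y']\le2k\int\Psi=4k^2.$$
Using $e^X\le1+2X$ on $[0,1]$, we obtain
$$1+\chi^2\le\exp(CT\eta^2)\le\exp(Cc_0^2). \tag{10}$$

**Every policy fails.** Apply the (C) case of Theorem 4.1 with noise $f_0$, for which $h(\delta;f_0)\le\delta^2/8$. It gives $Q$ and $\theta$ with $M_T(\delta_T)\ge c_1T$, for an absolute constant $c_1>0$.

Fix $c_0$ so small that, by (10), $\mathbb E_yf_y^{\otimes T}$ is within $c_1/2$ of $f_0^{\otimes T}$ in total variation. The number of suboptimal plays is at most $T$, and is a function of the noise sequence, the contexts and the policy's randomness. So some $y$ gives $M_T(\delta_T)\ge c_1T/2$ under noise $f_y$. By (1), $R_T\ge c\sqrt{dT}$.

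**The narrow components are informative.** We claim that, for every $y$,
$$h(\delta;f_y)\ge c\,(k/T+\delta^2)\qquad\text{for }1/T\le\delta\le1. \tag{11}$$
By (3), the background alone shows that a shift by $t$ has squared Hellinger distance at least $c\min(1,t^2)$. Since $T\ge k^3$, this is at least $ck/T$ when $|t|\ge1/(4k)$.

For $1/T\le|t|\le1/(4k)$, let $A$ be the set of points within $\sigma$ of a center. It has $f_y$-mass at least $0.68\eta$. The set $A-t$ is at distance at least $99\sigma$ from every center and has length $4k\sigma=0.04\eta$. Its mass is therefore at most $0.02\eta$. So the squared Hellinger distance is at least
$$\tfrac12\big(\sqrt{0.68}-\sqrt{0.02}\big)^2\eta\ge\eta/5.$$
This proves (11). It also shows that the bound $M_T(\delta_T)\ge cT$ implies $M_T(\delta_T)\ge ck/h(\delta_T;f_y)$.

**The Oracle.** Apply Theorem 3.4 with the prior concentrated on $f_y$. By convexity, $\mathrm{KL}(f_y\|f_y(\cdot-t))\le t^2/(2\sigma^2)$. Taking $\zeta=\sigma/\sqrt T$ gives $\mathcal C(f_y)=O(d\ell)$. By (11),
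$$M_T(\delta)=\tilde O\Big(\frac d{k/T+\delta^2}\Big)\qquad\text{for }8/T\le\delta\le2.$$
This is $\tilde O(dT/k)$ at $\delta_T$, and integrating as in (1) gives $R_T=\tilde O(d\sqrt{T/k})$. ∎
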